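# How Many Models Stabilize a Market? Tight Bounds for Approximate Mixed Equilibria in the Heterogeneous Data Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Heterogeneous Data Game of Xu, Wang and Li, $N$ model providers compete for $K$ data sources, and a pure Nash equilibrium may not exist. Randomization can restore stability, but every model in a mixed strategy has to be trained. We determine how many models are needed, in the worst case, so that no provider can raise its expected market share by more than a factor $1+\varepsilon$. For small $\varepsilon$ and every $N\ge3$, the answer is $\Theta(N\varepsilon^{-3/2})$ models for the whole market. For a duopoly it is $\Theta(\varepsilon^{-2})$. The results hold under logit choice at every temperature, and under proximity choice when no source has weight above $\varepsilon/N$. All constants are absolute: they do not depend on $N$, $K$, the dimension, the temperature or the size of the distribution shifts. At accuracy $1+O(\varepsilon)$, the models can be divided so that each provider trains $O(\varepsilon^{-2})$ of them for every $N$, and $O(\varepsilon^{-3/2})$ once $N\ge1/\varepsilon$. We also obtain the optimal support size of approximately stable lotteries in elections.

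## 1 Introduction

Machine learning (ML) providers sell to customers whose data differ. A model that suits one hospital may suit another poorly, so each provider must decide which customers to fit while its rivals do the same. Xu, Wang and Li [1] formalized this competition as the *Heterogeneous Data Game* and asked when it has a stable outcome.

They found pure Nash equilibria (PNE) when a few sources dominate, when choices are very noisy, and when choices are nearly exact and providers are numerous enough to serve every source separately. They also showed that a PNE can fail to exist. These results leave open the typical market with many small sources that choose fairly accurately. Mixed equilibria are set aside in [1] because training many models is expensive.

This objection raises a quantitative question: **how many trained models does stability require?** If the number grew with the number of sources or parameters, mixed equilibria would have little practical meaning. We show that for approximate equilibria it does not, and we find its worst-case order.

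### 1.1 Overview of the Setting

Each provider draws its model independently from a finite *portfolio*. The union of the portfolios is the market's *catalog*. A profile is a *$(1+\varepsilon)$-equilibrium* if no deviation multiplies a provider's expected share by more than $1+\varepsilon$. We use relative error because the average share is $1/N$, so a fixed additive tolerance says little in a large market.

### 1.2 Overview of the Results

Table 1 summarizes the bounds.

| | Catalog size | Models per provider, at accuracy $1+O(\varepsilon)$ |
|---|---|---|
| $N=2$ | $\Theta(\varepsilon^{-2})$ (Thm. 5.1) | $\Theta(\varepsilon^{-2})$ (Thm. 5.1) |
| $N\ge3$ | $\Theta(N\varepsilon^{-3/2})$ (Thms. 5.2, 5.3) | $O(\varepsilon^{-2})$ always, and $\Theta(\varepsilon^{-3/2})$ if $N$ is bounded or $N\ge1/\varepsilon$ (Thms. 5.3, 5.4) |

*Table 1: Worst-case bounds for small $\varepsilon$, under logit choice at any temperature, or under proximity choice with all source weights at most $\varepsilon/N$.*

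**Duopoly ($N=2$).** Sampling from an exact equilibrium gives a catalog of size $O(\varepsilon^{-2})$, as in [10], and this order cannot be improved.

**More than two providers ($N>2$).** A third provider lowers the exponent from $2$ to $3/2$. A deviation that exploits sampling error becomes less profitable when the rivals imitate it, and this crowding effect has a strictly convex part only when there are at least two rivals. We use it to correct the sampling error over a sequence of shrinking rounds. For the matching lower bound, we use covariate shift to encode a hide-and-seek game. That bound applies to all profiles, symmetric or not.

## 2 Related Works

**Competition in machine learning.** Competition among predictors was studied in [2, 3], and [1] added heterogeneous sources. Pure equilibria can also fail in related softmax markets [4, 5]. Hron et al. [4] prove that mixed equilibria exist in exposure games.

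**Competitive location models.** Frongillo et al. [6] obtain pure equilibria in a general proximity game once $N$ is at least twice the reciprocal of the smallest mass of an ideal position. Bhaskar and Pyne [7] study additive approximate equilibria on the line. Our bounds need neither many players nor low dimension.

**Sparse equilibria and stable lotteries.** Sampling gives approximate equilibria of finite games with supports of order $\varepsilon^{-2}$ times the logarithm of the number of actions [8, 9]. The closest work is that of Charikar, Ramakrishnan and Wang [10], who remove the logarithm for two-player competition over ranked preferences. Our duopoly upper bound is their argument, and we claim no novelty for $N=2$. Cai et al. [11] take up the extension to stable lotteries [12, 13], which correspond to $N>2$. Applied directly, the sampling argument gives $O(N^4\varepsilon^{-2})$ models at relative accuracy $\varepsilon$. We obtain the optimal dependence on both parameters.

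**Techniques.** Rounds with geometrically decreasing budgets appear in the approximately stable committees of Jiang, Munagala and Wang [13], and are reminiscent of recursive regularization [15]. Working with each voter's quantiles and using convexity follows [13, 14]. The exponent comes from the balance between noise and a parabola that is familiar from cube-root asymptotics [16]. The square-root voting advantage in our lower bound is in the spirit of [17].

## 3 Heterogeneous Data Game (HD-Game)

### 3.1 Notations

We write $[N]=\{1,\dots,N\}$, and $n=N-1$ for the number of rivals of a provider. The set $\Delta(X)$ consists of the finitely supported distributions on $X$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. For a distribution function $F$, or a difference of two, $F(I)$ is its increment over the interval $I$. Finally, $\operatorname{osc}_I f=\sup_I f-\inf_I f$.

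### 3.2 Game Setup

The game is that of [1]. Source $k\in[K]$ has a weight $w_k>0$, a ground-truth parameter $\theta_k\in\mathbb R^D$ and a covariance matrix $\Sigma_k\succ0$. The weights sum to one and the $\theta_k$ are distinct. The loss of a model $\theta\in\mathbb R^D$ on source $k$ is
$$\ell_k(\theta)=(\theta-\theta_k)^\top\Sigma_k(\theta-\theta_k).$$
Each of the $N$ providers offers one model, and each source picks a provider.

- Under the **proximity choice model**, it picks uniformly among the providers with the smallest loss.
- Under the **probability (logit) choice model** at temperature $t>0$, it picks a provider offering $\theta$ with probability proportional to $e^{-\ell_k(\theta)/t}$.

The utility $u_i$ of provider $i$ is the expected weight of the sources that pick it. Utilities sum to one.

**Definition 3.1.** A profile $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_N)$ of independent mixed strategies is a *$(1+\varepsilon)$-equilibrium* if
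$$u_i(\theta,\boldsymbol\sigma_{-i})\le(1+\varepsilon)\,u_i(\boldsymbol\sigma)\qquad\text{for all } i\in[N],\ \theta\in\mathbb R^D.$$
The *portfolio* of provider $i$ is the support of $\sigma_i$. The *catalog* is the union of the portfolios.

## 4 Basic Properties and Assumptions

### 4.1 Basic Properties of HD-Game

Let $U(y,\sigma)$ be the utility of a provider that plays $y$ while all $n$ rivals independently play $\sigma$. By symmetry, $U(\sigma,\sigma)=1/N$.

Logit choice has the standard random-utility form. Source $k$ gives a provider offering $\theta$ the score $-\ell_k(\theta)/t$ plus independent standard Gumbel noise, and picks the highest score. Let $F_{\sigma,k}$ be the distribution function of this score when $\theta\sim\sigma$. It is continuous, strictly increasing and linear in $\sigma$, and
$$U(y,\sigma)=\sum_k w_k\int F_{\sigma,k}^{\,n}\,dF_{y,k}.\tag{1}$$

As in [1], let $\vartheta$ be the set of minimizers $\bar\theta(q)$ of the weighted losses $\sum_kq_k\ell_k$, for $q\in\Delta([K])$. This set is compact. The next proposition reduces both choice models to logit choice over a finite subset of $\vartheta$.

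**Proposition 4.1.** *Fix the sources, $N$, $\delta>0$ and $T$. Suppose that for every $t>0$ and every nonempty finite $X\subset\vartheta$, some $\sigma\in\Delta(X)$ with at most $T$ atoms satisfies $NU(x,\sigma)\le1+\delta$ for all $x\in X$ under logit choice. Then, under each choice model, some $\sigma\in\Delta(\vartheta)$ with at most $T$ atoms satisfies the following for all $\theta\in\mathbb R^D$.*

1. *Under logit choice at any given temperature, $NU(\theta,\sigma)\le1+2\delta$.*
2. *Under proximity choice, $NU(\theta,\sigma)\le1+2\delta+\frac N2\max_kw_k$.*

### 4.2 Assumptions

**Assumption A.** Either the sources use logit choice at some temperature $t>0$, or they use proximity choice and $\max_kw_k\le\varepsilon/N$.

*Remark 4.1.* Under logit choice, nothing is assumed about the sources. Under proximity choice, the weight bound controls ties when a provider deviates exactly to some $\theta_k$. Our upper bounds use neither regularity assumption of [1].

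## 5 Approximate Equilibria Analysis

Throughout this section $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. Proofs are in Appendix A.

### 5.1 Duopoly Setting

**Theorem 5.1.** *Let $N=2$. Under Assumption A, there is a symmetric $(1+\varepsilon)$-equilibrium with at most $C\varepsilon^{-2}$ models. Conversely, for every $t>0$ there is a game with $\max_kw_k\le\varepsilon/2$ in which every $(1+\varepsilon)$-equilibrium uses at least $c\varepsilon^{-2}$ models, both under proximity choice and under logit choice at temperature $t$.*

### 5.2 General Cases with More than Two Model Providers

**Small catalogs.** The following is our main result.

**Theorem 5.2.** *Let $N\ge3$ and suppose Assumption A holds. Then there is a symmetric $(1+\varepsilon)$-equilibrium whose catalog lies in $\vartheta$ and has at most $CN\varepsilon^{-3/2}$ models.*

*Remark 5.1.* Each model in the catalog minimizes a weighted loss over the sources, so a bounded number of data mixtures suffices however many sources there are.

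The exponent has a simple heuristic explanation. Sample $Nm$ models from an equilibrium. A deviation that shifts its score quantiles by $h/N$ can extract a relative gain of order $\sqrt{h/m}$ from the sampling error. Once the rivals imitate it, it loses an amount of order $h^2$. The difference is largest at $h\asymp m^{-1/3}$, where it has order $m^{-2/3}$. In a duopoly, (1) is linear in $\sigma$ and the quadratic loss is absent.

**Optimality.** Both factors in Theorem 5.2 are necessary.

**Theorem 5.3.** *For every $N\ge3$ and $t>0$, there is a game with $\max_kw_k\le\varepsilon/N$ in which every $(1+\varepsilon)$-equilibrium, symmetric or not, uses at least $cN\varepsilon^{-3/2}$ models. This holds both under proximity choice and under logit choice at temperature $t$. The game also satisfies the assumption of [1] that $q\mapsto\bar\theta(q)$ is injective.*

**Small portfolios.** In Theorem 5.2, every provider draws from the whole catalog. The catalog can instead be divided among them.

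**Theorem 5.4.** *Let $N\ge3$ and suppose Assumption A holds. Then there is a $(1+C\varepsilon)$-equilibrium with at most $CN\varepsilon^{-3/2}$ models in total, in which every portfolio has size at most*
$$C\min\Big\{N\varepsilon^{-3/2},\ \varepsilon^{-3/2}+\frac{\log^2N}{N\varepsilon^{2}}\Big\}.$$

*Remark 5.2.* The bound is $O(\varepsilon^{-2})$ for every $N$. It is $O(\varepsilon^{-3/2})$ when $N$ is bounded or $N\ge1/\varepsilon$, which is optimal by Theorem 5.3. We do not claim that the per-provider bound is optimal for intermediate $N$.

**Stable lotteries.** The core of the proof does not use the quadratic form of the losses, so it also applies to elections.

**Corollary 5.5.** *Let $n\ge2$. Every finite election with strict rankings has a lottery on at most $Cn\varepsilon^{-3/2}$ candidates with the following property. For every candidate $a$, a random voter strictly prefers $a$ to all of $n$ independent draws with probability at most $(1+\varepsilon)/(n+1)$. In some elections, every such lottery needs at least $cn\varepsilon^{-3/2}$ candidates.*

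## 6 Conclusions

Under Assumption A, the worst-case number of models needed for approximate stability is $\Theta(N\varepsilon^{-3/2})$ with three or more providers and $\Theta(\varepsilon^{-2})$ with two. Data heterogeneity can destroy pure equilibria, but it cannot push the training cost of an approximate mixed equilibrium beyond these bounds.

These are existence results, and the constants are not optimized. The lower-bound games have very many sources and strong covariate shift. Whether a common covariance matrix permits a smaller exponent remains open.

## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 4.1

(1) Fix $\theta$. The function $x\mapsto\max_k(\ell_k(x)-\ell_k(\theta))$ is convex and coercive. At a minimizer its value is at most zero, and some convex combination of the gradients $\nabla\ell_k$ vanishes. Hence some point of $\vartheta$ is at least as good as $\theta$ on every source.

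Define $\gamma>0$ by $e^\gamma=(1+2\delta)/(1+\delta)$. By compactness, there is a finite $X\subset\vartheta$ such that each $\theta$ has an $x\in X$ with $\ell_k(x)\le\ell_k(\theta)+t\gamma$ for all $k$. The logit formula then gives $U(\theta,\sigma)\le e^\gamma U(x,\sigma)$ for every $\sigma$, which proves the claim.

(2) Take the strategies from part (1) along a sequence $t\to0$. Pass to a subsequence on which their atoms and probabilities converge, and call the limit $\sigma$. Define
$$a_k(\theta)=\sigma\{x:\ell_k(x)>\ell_k(\theta)\},\qquad b_k(\theta)=\sigma\{x:\ell_k(x)\ge\ell_k(\theta)\}.$$
Strict inequalities between losses persist along the subsequence. Therefore $\sum_kw_ka_k(\theta)^n\le(1+2\delta)/N$ for every $\theta$.

A tied provider receives at most half of a source, so under proximity choice
$$U(\theta,\sigma)\le\tfrac12\sum_kw_k\big(a_k(\theta)^n+b_k(\theta)^n\big).$$
Choose a sufficiently short vector $v$ that is orthogonal to no nonzero gradient $\nabla\ell_k(\theta)$. If $\theta\ne\theta_k$, the two numbers $a_k(\theta\pm v)$ equal $a_k(\theta)$ and $b_k(\theta)$ in some order. If $\theta=\theta_k$, both equal $a_k(\theta)$, and this happens for at most one $k$. Averaging the bound at $\theta+v$ and $\theta-v$ proves the claim. ∎

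### A.2 Proof of Theorem 5.2

By Proposition 4.1 with $\delta=\varepsilon/4$, it suffices to prove the following.

**Proposition A.1.** *Let $N\ge3$ and $\delta\in(0,1)$. Let $X$ be a finite set of models with arbitrary real losses, under logit choice. Then some $\sigma\in\Delta(X)$ with at most $CN\delta^{-3/2}$ atoms satisfies $NU(x,\sigma)\le1+\delta$ for all $x\in X$.*

For $\tau\in\Delta(X)$ and $\kappa\in(0,1]$, define
$$\operatorname{gap}(\tau)=\max_{y\in\Delta(X)}NU(y,\tau)-1,\qquad \Phi_\kappa(\tau)=\max_{y\in\Delta(X)}NU\big(y,(1-\kappa)\tau+\kappa y\big)-1.$$
Thus $\Phi_\kappa$ is the best relative gain when each rival imitates the deviation with probability $\kappa$. Note that $\operatorname{gap}\ge0$ and $\Phi_1\equiv0$.

**Lemma A.2.** *For $N\ge2$, $\tau\in\Delta(X)$ and $\eta\in(0,1]$, some $y\in\Delta(X)$ satisfies $\operatorname{gap}((1-\eta)\tau+\eta y)\le\Phi_\eta(\tau)$.*

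*Proof.* The function $U$ is continuous, and linear in its first argument. By Kakutani's theorem, some $y$ maximizes $U(\,\cdot\,,(1-\eta)\tau+\eta y)$. This $y$ has the required property. ∎

**Lemma A.3.** *Let $N\ge3$, $h\in(0,\frac12]$, $\eta\in(0,1]$ and $\kappa=\eta/2$. Suppose that $\sigma=(1-\eta)\tau+\eta y$ has $\operatorname{gap}(\sigma)\le1$, and let $M\ge N\eta h^{-3}\kappa^{-3/4}$ be an integer. Then there are $x_1,\dots,x_M\in X$ such that $\hat\sigma=(1-\eta)\tau+\frac\eta M\sum_j\delta_{x_j}$ satisfies*
$$\Phi_\kappa(\hat\sigma)\le\operatorname{gap}(\sigma)+Ch^2\kappa^{1/4}.$$

*Proof of Proposition A.1.* Let $h=c\sqrt\delta$ with $c$ small, and let $\kappa_r=2^{-r}$. Start from any $\tau_0$. Given $\tau_r$, apply Lemma A.2 and then Lemma A.3, both with $\eta=\kappa_r$. This gives $\tau_{r+1}$ with at most $\lceil2Nh^{-3}\kappa_{r+1}^{1/4}\rceil$ new atoms and
$$\Phi_{\kappa_{r+1}}(\tau_{r+1})\le\Phi_{\kappa_r}(\tau_r)+Ch^2\kappa_{r+1}^{1/4}.$$
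By induction, $\Phi_{\kappa_r}(\tau_r)\le Ch^2\le1$ for all $r$, so Lemma A.3 applies in every round. The atoms of $\tau_0$ are discarded in the first round.

Stop at the first $r$ with $\kappa_r\le h^2/N^2$. For every $y$,
$$U\big(y,(1-\kappa_r)\tau_r+\kappa_ry\big)\ge(1-\kappa_r)^nU(y,\tau_r)\ge U(y,\tau_r)-n\kappa_r.$$
Hence $\operatorname{gap}(\tau_r)\le\Phi_{\kappa_r}(\tau_r)+h^2\le\delta$. There are $O(\log(N/h))$ rounds, so summing the geometric series shows that $\tau_r$ has at most $CNh^{-3}$ atoms. ∎

#### A.2.1 Proof of Lemma A.3

Draw $x_1,\dots,x_M$ independently from $y$. Put $\beta=\eta/M$, so that $N\beta\le h^3\kappa^{3/4}$.

**Step 1: Reduction to one source.** Fix a source $k$. Let $F$, $\hat F$ and $Y$ be its score distribution functions under $\sigma$, $\hat\sigma$ and $y$. Then $\mathbb E\hat F=F$ and $\eta\,dY\le dF$. For $u\in(0,1)$, define
$$Q_u(s)=\big((1-\kappa)\hat F(s)+\kappa u\big)^n-(1-\kappa)F(s)^n-\kappa u^n.$$
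Let $H$ be the score distribution function of any deviation in $\Delta(X)$. Substituting $u=H(s)$ gives
$$\int\big((1-\kappa)\hat F+\kappa H\big)^n dH=(1-\kappa)\int F^n dH+\frac\kappa N+\int_0^1Q_u(H^{-1}(u))\,du.$$
Let $\mathcal E_k=\sup_H N\int_0^1Q_u(H^{-1}(u))\,du$. Summing over sources and using (1),
$$\Phi_\kappa(\hat\sigma)\le(1-\kappa)\operatorname{gap}(\sigma)+\sum_kw_k\mathcal E_k.$$
It therefore suffices to prove
$$\sum_kw_k\,\mathbb E\,\mathcal E_k\le Ch^2\kappa^{1/4}.\tag{2}$$
We always have the crude bound $\mathcal E_k\le N\int_0^1(1-\kappa+\kappa u)^n du\le1/\kappa$.

Write $G=\hat F^n-F^n$ and
$$J_u(p)=(1-\kappa)p^n+\kappa u^n-\big((1-\kappa)p+\kappa u\big)^n,$$
so that $Q_u(s)=(1-\kappa)G(s)-J_u(\hat F(s))$. We have $J_u(u)=0$ and
$$J_u'(p)=(1-\kappa)np^{n-1}\big[1-(1+z)^{n-1}\big],\qquad z=\kappa(u-p)/p.$$
Thus $J_u'(p)$ has the sign of $p-u$. Also $|1-(1+z)^{n-1}|\ge\frac12\min\{1,(n-1)|z|\}$. Since $n\ge2$,
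$$|J_u'(p)|\ge\tfrac18\,np^{n-1}\min\Big\{1,\frac{n\kappa|p-u|}{p}\Big\}.\tag{3}$$
This inequality has no counterpart in a duopoly.

**Step 2: Blocks.** Let $L$ be the least integer with $e^{-Lh}\le h^3\kappa^{5/4}$. For $0\le l\le L$, put $p_l=e^{-lh/n}$ and $s_l=F^{-1}(p_l)$, with $s_0=+\infty$. Write $\hat p_l=\hat F(s_l)$. For $1\le l\le L$, the *block* $I_l=[s_l,s_{l-1}]$ has masses
$$f_l=p_{l-1}-p_l\asymp\frac{hp_l}n,\qquad \alpha_l=p_{l-1}^n-p_l^n\asymp hp_l^n.$$
Let $Z=\hat F-F$, and define the relative error
$$\xi_l=\frac{\operatorname{osc}_{I_l}Z}{f_l}+\frac{n|Z(s_l)|}{p_l}.$$
Since $f_l\le p_l/n$, we have $|Z|\le\xi_lp_l/n$ on $I_l$.

Suppose $\xi_l\le1$. Consider $(p+d)^n-p^n$ on the rectangle $p\in[p_l,p_{l-1}]$, $|d|\le\xi_lp_l/n$. Its partial derivatives in $p$ and $d$ are bounded in absolute value by $Cnp_l^{n-1}\xi_l$ and $Cnp_l^{n-1}$, respectively. Hence, for an absolute constant $C_0\ge1$,
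$$\operatorname{osc}_{I_l}G\le C_0\,\xi_l\alpha_l.\tag{4}$$

Call the source *good* if $\xi_l\le c_0$ for all $l\le L$, and *bad* otherwise. Here $c_0\le1/(2C_0)$ is a small absolute constant, fixed in Step 3. For a good source,
$$\hat F(I_l)\le2f_l,\qquad \hat p_{l-1}^{\,n}-\hat p_l^{\,n}\ge\frac{\alpha_l}2,\qquad \hat p_L^{\,n}\asymp p_L^n,\qquad |G(s_L)|\le Cc_0p_L^n.\tag{5}$$

**Step 3: A deterministic bound for good sources.** Call block $l$ *active for $u$* if
$$|\hat p_l-u|\le C_1\frac{p_l}n\Big(\frac{\xi_l}\kappa+h\Big),$$
where $C_1$ is a large absolute constant.

Suppose that block $l$ is not active, and let $I'$ be an adjacent block. By (5), every value $p$ taken by $\hat F$ on $I'$ satisfies $|p-\hat p_l|\le Chp_l/n$ and $p\le Cp_l$. For large $C_1$, it follows that $|p-u|\ge C_1p_l\xi_l/(n\kappa)$. Then (3) and (5) give
$$\int_{I'}|J_u'(\hat F)|\,d\hat F\ \ge\ c\,\alpha_l\min\{1,cC_1\xi_l\}\ \ge\ C_0\xi_l\alpha_l,\tag{6}$$
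provided that $C_1$ is large and $c_0$ is small. In other words, crossing a neighbor of an inactive block costs at least as much as that block can contribute to $G$.

Define
$$A(u)=C_0\sum_{l\text{ active for }u}\xi_l\alpha_l,$$
$$R(u)=Cp_L^n\,\mathbf 1\Big[u\ge\hat p_L\Big(1-\frac2{n\kappa}\Big)\Big]+\big((1-\kappa)\hat p_L+\kappa u\big)^n\,\mathbf 1[u<\hat p_L].$$
We claim that, for all $s$ and $u$,
$$Q_u(s)\le(1-\kappa)\,G(\hat F^{-1}(u))\,\mathbf 1[u\ge\hat p_L]+A(u)+R(u).\tag{7}$$

1. *Case $u\ge\hat p_L$ and $s\ge s_L$.* Move from $\hat F^{-1}(u)$ to $s$, listing the blocks in the order met. Along the way, $J_u(\hat F)$ starts at zero and increases. Each block adds at most $C_0\xi_l\alpha_l$ to $G$, by (4). The first two blocks are active, by (5). Each later block is preceded by a fully crossed block, so if it is inactive, (6) cancels its contribution. Each crossed block is charged at most once. What remains is at most $A(u)$.

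2. *Case $u\ge\hat p_L$ and $s<s_L$.* Here $J_u(\hat F(s))\ge J_u(\hat p_L)$, and $|G|\le Cp_L^n$ on $(-\infty,s_L]$. Thus $Q_u(s)\le Q_u(s_L)+Cp_L^n$, and Case 1 bounds $Q_u(s_L)$.

3. *Case $u<\hat p_L$ and $s<s_L$.* Dropping the negative terms gives $Q_u(s)\le((1-\kappa)\hat p_L+\kappa u)^n$.

4. *Case $u<\hat p_L$ and $s\ge s_L$.* Move from $s_L$ to $s$ and charge as in Case 1. The first two blocks and $G(s_L)$ together contribute at most $Cc_0p_L^n$. Hence
$$Q_u(s)\le Cc_0p_L^n-J_u(\hat p_L)+A(u).$$
If $u\ge\hat p_L(1-\frac2{n\kappa})$, then $R(u)$ covers the first term. Otherwise, integrating (3) over $[\hat p_L(1-\frac1n),\hat p_L]$ gives $J_u(\hat p_L)\ge\hat p_L^{\,n}/16$. This absorbs the first term when $c_0$ is small.

This proves (7). We now integrate it over $u$. Block $l$ is active on an interval of length at most $2C_1p_l(\xi_l/\kappa+h)/n$. Using $h\xi_l\le\xi_l^2/\kappa+\kappa h^2$ and $\sum_l\alpha_l\le1$,
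$$N\int_0^1A\le\frac C\kappa\sum_l\alpha_lp_l\xi_l^2+C\kappa h^2.$$
Since $1-\hat p_L\le(Lh+1)/n$ and $Lh\le C\log\frac1{h\kappa}$,
$$N\int_0^1R\le Cp_L^n\Big(Lh+\frac1\kappa\Big)\le Ch^2\kappa^{1/4}.$$
Finally, put $V=N\int_{s>s_L}F^n\,d\hat F$. Then $N\int_{s>s_L}G\,d\hat F\le1-V$. For a good source we conclude that
$$\mathcal E_k\le(1-\kappa)(1-V)+\frac C\kappa\sum_l\alpha_lp_l\xi_l^2+Ch^2\kappa^{1/4}.\tag{8}$$

**Step 4: Bad sources are rare.** For an interval $I$, the increment $Z(I)$ is a sum of independent centered variables bounded by $\beta$. Its variance is at most $\beta\eta Y(I)\le\beta F(I)$. We apply Bernstein's inequality (Lemma B.2) twice.

First, split $I_l$ into $\lceil8/c_0\rceil$ pieces of equal $F$-mass. Suppose that $|Z(I)|\le c_0f_l/8$ for every initial union $I$ of pieces. Monotonicity of $F$ and $\hat F$ then gives $\operatorname{osc}_{I_l}Z\le c_0f_l/2$. The supposition fails with probability at most $Ce^{-cf_l/\beta}$.

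Second, $Z$ has total increment zero, so
$$\operatorname{Var}Z(s_l)\le\beta\min\{p_l,1-p_l\}\le2\beta p_lLh/n.$$
Hence $n|Z(s_l)|/p_l>c_0/2$ has probability at most $2\exp\big(-cp_l/(n\beta(1+Lh))\big)$.

Because $n\ge2$, we have $p_l\ge e^{-Lh/2}\ge ch^{3/2}\kappa^{5/8}$. Both exponents therefore have magnitude at least
$$\frac{c\,h^{-1/2}\kappa^{-1/8}}{1+Lh}\ge c\,(h\kappa)^{-1/9}.$$
A union bound over the $L\le C(h\kappa)^{-2}$ blocks gives
$$\Pr[\text{bad}]\le C(h\kappa)^6.\tag{9}$$

**Step 5: Expectations.** We have $\mathbb EV=1-p_L^N$ and
$$\operatorname{Var}V\le N^2\beta\eta\int F^{2n}dY\le N^2\beta\int F^{2n}dF\le N\beta\le1.$$
By Cauchy–Schwarz and (9),
$$\mathbb E\big[(1-V)\mathbf 1_{\rm good}\big]\le p_L^N+\mathbb E[V\mathbf 1_{\rm bad}]\le p_L^N+\sqrt{2\Pr[\text{bad}]}\le Ch^2\kappa^{1/4}.\tag{10}$$

Lemma B.1 gives $\mathbb E(\operatorname{osc}_{I_l}Z)^2\le64\beta\eta Y(I_l)$. Also, $\mathbb EZ(s_l)^2\le\beta\eta\sum_{j\le l}Y(I_j)$. The sequence $p_l^{n-1}$ is geometric with ratio at most $e^{-h/2}$, so $\sum_{l\ge j}hp_l^{n-1}\le Cp_j^{n-1}$. Therefore
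$$\mathbb E\sum_l\alpha_lp_l\xi_l^2\le Cn^2\beta\eta\sum_lp_l^{n-1}\Big(\frac{Y(I_l)}h+h\sum_{j\le l}Y(I_j)\Big)\le\frac{Cn^2\beta\eta}h\int F^{n-1}dY.$$
Now $F^{n-1}\le2F^n+2^{1-n}$ pointwise, and $U(y,\sigma)\le2/N$ because $\operatorname{gap}(\sigma)\le1$. So the weighted average of $\int F^{n-1}dY$ over the sources is at most $C/N$. Since $\eta=2\kappa$,
$$\frac1\kappa\sum_kw_k\,\mathbb E\sum_l\alpha_lp_l\xi_l^2\le\frac{CN\beta}h\le Ch^2\kappa^{3/4}.\tag{11}$$

For good sources, combine (8), (10) and (11). For bad sources, use $\mathcal E_k\le1/\kappa$ and (9). This proves (2), and with it Lemma A.3 and Theorem 5.2. ∎

### A.3 Proof of Theorem 5.3

We construct a hard distribution over rankings, and then realize it with Mahalanobis losses.

**Lemma A.4.** *Let $N\ge2$, $B\ge4N$ and $j\ge1$ be integers, and let $T=Bj^2$. There are a finite candidate set $\mathcal C$ and a random strict ranking of $\mathcal C$ with the following property. For every $\mathcal A\subset\mathcal C$ with $|\mathcal A|\le T$, some $a^*\notin\mathcal A$ satisfies, for all $a_1,\dots,a_n\in\mathcal A$,*
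$$\Pr[a^*\text{ is ranked above }a_1,\dots,a_n]\ge\frac1N+\frac1{72Bj}-\frac N{B^2}\mathbf 1[N\ge3].$$

*Proof.* Take $(T+1)^2$ labels. A candidate is a pair $(v,S)$, where $v$ is its *own label* and $S$ is a set of $T$ other labels. To draw a ranking, give each label an independent uniform *level* in $[B]$. Rank the candidates by three criteria, in order:

1. the level of $v$, with higher levels first;
2. the number of labels in $S$ on the same level as $v$, with larger counts first;
3. an independent uniformly random order of $\mathcal C$.

The candidates in $\mathcal A$ mention at most $T(T+1)$ labels. Choose a label $v^*$ that none of them mentions. Let $a^*=(v^*,S^*)$, where $S^*$ contains the own label of every candidate in $\mathcal A$.

Fix $a_1,\dots,a_n\in\mathcal A$. Call their own labels the *rival labels*, and let $d\le n$ be the number of distinct ones. If ties on the top level were split evenly among labels, $v^*$ would win with probability exactly $1/(d+1)$. We compare the actual rule with this benchmark.

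*Ties with at least two rival labels.* These require $d\ge2$. The probability that $v^*$ is in such a tie on the top level is at most
$$\binom d2B^{-3}\sum_{z=1}^B(z/B)^{d-2}\le\binom d2B^{-2}\Big(\frac1{d-1}+\frac1B\Big)\le\frac d{B^2}.$$

*Ties with one rival label.* For a given rival label $v$, let $q$ be the probability that $v$ and $v^*$ share a level above all other rival labels. Then
$$q=B^{-2}\sum_{z=0}^{B-1}(z/B)^{d-1}\in\Big[\frac1{2Bd},\frac1{Bd}\Big].$$
Condition on this event and on the shared level. Suppose that exactly one of $a_1,\dots,a_n$, say $(v,S)$, has own label $v$.

Call a label *free* if it is neither $v^*$ nor a rival label. Each free label lands on the shared level independently with probability $1/B$. The count of $a^*$ receives $1$ from $v$, and $S^*$ has exactly $T-d$ free labels. The rival's count comes only from its at most $T$ free labels, since $v,v^*\notin S$.

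After common labels are cancelled, the difference of the two counts stochastically dominates $1+X-X'-W$. Here $X,X',W$ are independent, $X,X'\sim\mathrm{Bin}(m,1/B)$ for some $m\le T$, and $W\sim\mathrm{Bin}(d,1/B)$.

Let $\pi$ be the probability mass function of $X-X'$. It is symmetric, and it is largest at $0$ by Cauchy–Schwarz. We have $\mathbb E\operatorname{sgn}(1+X-X')=\pi(0)+\pi(1)$, and each unit subtracted from the argument lowers this expectation by at most $2\pi(0)$. Since $\mathbb EW\le1/4$,
$$\mathbb E\operatorname{sgn}(1+X-X'-W)\ge\pi(0)/2.$$
Next, $\operatorname{Var}X\le j^2$. By Chebyshev's inequality, $X$ puts mass at least $3/4$ on at most $5j$ integers. So $\pi(0)=\sum_z\Pr[X=z]^2\ge1/(9j)$. It follows that $a^*$ wins this tie with probability at least $\frac12+\frac1{36j}$.

*Summing up.* At most $n-d$ rival labels are used more than once, and we count ties with those as losses. The winning probability is therefore at least
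$$\frac1{d+1}+\frac{dq}{36j}-(n-d)q-\frac d{B^2}\mathbf 1[d\ge2].$$
The claim follows from $dq\ge1/(2B)$ and
$$\frac1{d+1}-\frac1N=\frac{n-d}{(d+1)N}\ge(n-d)q.\qquad∎$$

**Lemma A.5.** *Suppose the bound in Lemma A.4 is at least $(1+3\varepsilon)/N$, and let $t>0$. Then there is an HD-Game with $\max_kw_k\le\varepsilon/N$ and injective $\bar\theta$ in which no $(1+\varepsilon)$-equilibrium has a catalog of size at most $T$. This holds under proximity choice and under logit choice at temperature $t$.*

*Proof.* Split the probability of each ranking among finitely many sources of weight at most $\varepsilon/N$. The weights can be made distinct, as in the convention of [1]. Let $r_k(a)\ge1$ be the position of candidate $a$ in the ranking of source $k$, with $1$ the best. Put $g=|\mathcal C|$.

The model space is
$$\Big\{(x,z)\in\mathbb R^{\mathcal C}\times\mathbb R^K:\ \sum_ax_a=1\Big\},$$
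identified affinely with $\mathbb R^{g-1+K}$. For $\Lambda\ge2g^2$, define
$$\tilde\ell_k(x,z)=\sum_a\Lambda^{r_k(a)}x_a^2+\|z-e_k\|^2.$$
This is a strictly convex quadratic, so it equals a Mahalanobis loss plus a constant. The constant affects neither choice model. The minimizer of $\sum_kq_k\tilde\ell_k$ has $z=q$. Hence $\bar\theta$ is injective and the $\theta_k$ are distinct.

Associate with each model $(x,z)$ a candidate $a$ with $|x_a|\ge1/g$. If source $k$ ranks $a^*$ above $a$, then
$$\tilde\ell_k(x,z)-\tilde\ell_k(e_{a^*},0)\ge\frac{\Lambda^{r_k(a^*)+1}}{g^2}-\Lambda^{r_k(a^*)}-1\ge\Lambda-1.$$

Consider a profile with at most $T$ models. Apply Lemma A.4 to the associated candidates to obtain $a^*$. Some provider has utility at most $1/N$. If it deviates to $(e_{a^*},0)$, then whatever its rivals draw, it earns at least
$$\frac{1+3\varepsilon}N\big(1-Ne^{-(\Lambda-1)/t}\big)$$
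under either choice model. For large $\Lambda$, this exceeds $(1+\varepsilon)/N$. ∎

To prove Theorem 5.3, take $B=144Nj$, so that $T=144Nj^3$. The bound in Lemma A.4 becomes $\frac1N\big(1+(144j)^{-2}\big)$. Let $j$ be the largest integer with $(144j)^{-2}\ge3\varepsilon$. For $\varepsilon\le\varepsilon_0$ we have $j\ge c\varepsilon^{-1/2}$, so $T\ge cN\varepsilon^{-3/2}$. Lemma A.5 completes the proof. ∎

### A.4 Proof of Theorem 5.1

For the upper bound, fix a finite $X$ and a temperature. Lemma A.2 with $\eta=1$ gives $y$ with $\operatorname{gap}(y)=0$. Let $\hat y$ be the empirical distribution of $M$ independent draws from $y$. By (1) with $n=1$ and Lemma B.1,
$$\mathbb E\operatorname{gap}(\hat y)\le2\sum_kw_k\,\mathbb E\|F_{\hat y,k}-F_{y,k}\|_\infty\le\frac8{\sqrt M}.$$
Take $M=\lceil(32/\varepsilon)^2\rceil$ and apply Proposition 4.1 with $\delta=\varepsilon/4$.

For the lower bound, take $B=8$ in Lemma A.4. Then $T=8j^2$ and the bound is $\frac12\big(1+\frac1{288j}\big)$. Apply Lemma A.5 with $j=\lfloor1/(864\varepsilon)\rfloor$. ∎

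### A.5 Proof of Theorem 5.4

Let $\sigma$ be the strategy from Theorem 5.2. Letting every provider play $\sigma$ gives the first term of the minimum. It also gives the second term if $N$ is bounded or $\varepsilon\le N^{-4}$. So assume that $N$ exceeds a large absolute constant and that $\varepsilon>N^{-4}$.

We need continuous scores under proximity choice as well. Let $\mathcal L_k$ be the set of losses of the atoms of $\sigma$ on source $k$. Give a model $\theta$ the score
$$2\,|\{\ell\in\mathcal L_k:\ell>\ell_k(\theta)\}|+\mathbf 1[\ell_k(\theta)\in\mathcal L_k]$$
plus independent uniform noise on $(0,1)$. This reproduces proximity choice whenever the rivals use atoms of $\sigma$. The argument below therefore covers both choice models.

**Dividing the catalog.** Define the linear functional
$$\rho(y)=\sum_kw_k\int F_{\sigma,k}^{\,n}\,e^{-9\varepsilon N(1-F_{\sigma,k})}\,dF_{y,k}.$$
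It satisfies $0\le\rho(y)\le U(y,\sigma)\le2/N$ and
$$\rho(\sigma)=\int_0^1p^ne^{-9\varepsilon N(1-p)}\,dp\ge\frac{1-9\varepsilon}N.$$

Let $M=\lceil C'(\varepsilon^{-3/2}+\log^2N/(N\varepsilon^2))\rceil$ for a large constant $C'$. By Lemma B.3, $\sigma$ is the average of $NM$ distributions, called pieces, with at most two atoms each. Sort the pieces by $\rho$ and cut the list into $M$ consecutive groups of size $N$. Assign the pieces of each group to the providers by an independent uniform permutation. Let $\sigma_i$ be the average of the pieces given to provider $i$.

Each $\sigma_i$ has at most $2M$ atoms, and the average of the $\sigma_i$ is $\sigma$. The ranges of $\rho$ within the groups sum to at most $2/N$. Hence
$$\rho(\sigma_i)\ge\rho(\sigma)-\frac2{NM}\ge\frac{1-11\varepsilon}N.\tag{12}$$

**Concentration.** Fix a source. Write $F$ and $F_i$ for its score distribution functions under $\sigma$ and $\sigma_i$, and put $\gamma=5(\log N)/N\le1/4$. At a point with $1-F\le\gamma$, the variable $1-F_i$ is an average of $M$ independent $[0,1]$-valued variables and has mean $1-F$. Lemma B.2 gives
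$$\Pr\big[|F_i-F|>\varepsilon\big]\le2\exp\Big(-\frac{M\varepsilon}2\log\Big(1+\frac\varepsilon\gamma\Big)\Big)\le2N^{-11}.$$
The last inequality is checked in three ranges.

- If $\varepsilon\le\gamma$, use $\log(1+\varepsilon/\gamma)\ge\varepsilon/(2\gamma)$ and the second term of $M$.
- If $\gamma<\varepsilon<N^{-1/2}$, use $\log N\le4\varepsilon^{-1/2}$ and the first term of $M$.
- If $\varepsilon\ge N^{-1/2}$, use $\log(1+\varepsilon/\gamma)\ge\frac13\log N$ and $M\varepsilon\ge C'$.

Apply this bound on a grid of at most $2N^4$ points at which the values of $1-F$ divide $[0,\gamma]$ into steps of at most $\varepsilon$. Take a union bound over grid points and providers, and average over sources. By monotonicity, some assignment has the following property outside a set of sources of weight at most $N^{-5}$:
$$|F_i-F|\le2\varepsilon\quad\text{for all }i,\text{ wherever }1-F\le\gamma.$$

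**Utilities.** Fix this assignment and a source outside the exceptional set. Where $1-F\le\gamma$, write $F_j=F(1+d_j)$. Then $|d_j|\le3\varepsilon$, $\sum_jd_j=0$ and $\sum_j|d_j|\le3N(1-F)$. From $d-d^2\le\log(1+d)\le d$ we obtain
$$e^{-3\varepsilon}F^ne^{-9\varepsilon N(1-F)}\le\prod_{j\ne i}F_j\le e^{3\varepsilon}F^n.$$
Where $1-F>\gamma$, both $F^n$ and $\prod_{j\ne i}F_j$ are at most $e^{1-N\gamma}\le3N^{-5}$. Integrating and summing over all sources gives
$$u_i(\theta,\boldsymbol\sigma_{-i})\le e^{3\varepsilon}\frac{1+\varepsilon}N+4N^{-5},\qquad u_i(\boldsymbol\sigma)\ge e^{-3\varepsilon}\rho(\sigma_i)-4N^{-5}.$$
By (12) and $N^{-5}\le\varepsilon/N$, the profile is a $(1+C\varepsilon)$-equilibrium. ∎

### A.6 Proof of Corollary 5.5

Treat voters as sources, candidates as models and ranks as losses, with $N=n+1$. Apply Proposition A.1 with $\delta=\varepsilon/2$. If a voter strictly prefers $a$ to all $n$ draws, logit choice selects $a$ with probability at least $1-ne^{-1/t}$. Taking $t$ small proves the upper bound.

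The lower bound is Lemma A.4 with the parameters used for Theorem 5.3. Its ranking probabilities are rational, so they describe a finite election. ∎

## Appendix B. Important Lemmas

**Lemma B.1 (maximal inequality).** *Let $H_1,\dots,H_M$ be i.i.d. random probability distributions on $\mathbb R$ with mean $Y$. For $-\infty\le a<b\le\infty$,*
$$\mathbb E\sup_{a<s\le b}\Big|\sum_j(H_j-Y)((a,s])\Big|^2\le16M\,Y((a,b]).$$

*Proof.* Draw $S_j$ from $H_j$, independently for each $j$. By Jensen's inequality, replacing $H_j$ with the point mass at $S_j$ can only increase the left side. Symmetrization bounds the result by $4\,\mathbb E\sup_s\big|\sum_j\zeta_j\mathbf 1[a<S_j\le s]\big|^2$, where the $\zeta_j$ are independent random signs. Given the $S_j$, these sums are partial sums of a simple random walk with $|\{j:a<S_j\le b\}|$ steps. Doob's $L^2$ inequality contributes the remaining factor $4$. ∎

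**Lemma B.2 (Bernstein and Bennett [18, Ch. 2]).** *Let $S$ be a sum of independent centered variables, each at most $b$ in absolute value, with $\operatorname{Var}S\le v$. For $z>0$,*
$$\Pr[|S|>z]\le2\exp\Big(-\frac{z^2}{2v+2bz/3}\Big),\qquad \Pr[|S|>z]\le2\exp\Big(-\frac z{2b}\log\Big(1+\frac{bz}v\Big)\Big).$$

**Lemma B.3 (alias decomposition [19]).** *A distribution with at most $m$ atoms is the uniform average of $m$ distributions, each supported on at most two of those atoms.*
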